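\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Regret Bound of Thompson Sampling for Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Wang and Chen that combinatorial Thompson sampling (CTS) has regret $O(m\log K_{\max}\log T/\Delta_{\min})$ over $T$ rounds, for $m$ independent base arms, super arms of size at most $K_{\max}$, and smallest gap $\Delta_{\min}$.
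The hard part of the existing analysis is to count the rounds in which the posterior sample undervalues the optimum.
We count them by telescoping a product of ratios of posterior masses, each of which shrinks in expectation whenever its arm is observed.
This removes both the induction over subsets of the optimal super arm and the estimates of binomial sums, and the only results we quote are the inequalities of Hoeffding and Pinsker.
The proof yields the complete finite-time bound with its original constants.
It also lowers the exponential term of that bound from order $\varepsilon^{-2k^*-2}\log(1/\varepsilon)$ to order $\varepsilon^{-k^*-2}$, where $k^*$ is the size of an optimal super arm and $\varepsilon$ is the accuracy parameter of the theorem.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In a stochastic multi-armed bandit (MAB), a player repeatedly chooses among $m$ arms with unknown outcome distributions, and is judged by the \emph{regret}, the expected reward lost by not always making the best choice.
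In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback \cite{CWYW16}, each choice is a feasible set of \emph{base arms}, called a \emph{super arm}, and the player sees the outcome of every member of that set.

Thompson sampling (TS) \cite{T33} keeps a posterior distribution on the unknown means, draws a sample from it, and acts as if the sample were the truth.
Its combinatorial version, CTS, needs just one call to an offline optimizer per round.
The main theorem of Wang and Chen \cite[Theorem 1]{WC}, from the extended version of \cite{WC18}, treats CTS with Beta priors, independent arms and a Lipschitz reward function.
It bounds the regret by $O(m\log K_{\max}\log T/\Delta_{\min})$ plus an explicit term that does not depend on $T$.

Most of the work in that proof goes into what we call \emph{pessimistic} rounds, in which every super arm looks worse under the sample than the optimum really is.
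It has three steps.
First, an induction along a decreasing chain of subsets of an optimal super arm $S^*$ finds a set $Z$ that would be played \emph{in full} if its samples were accurate.
Second, the expected waiting time for an accurate sample is bounded through ratios of binomial probabilities, building on estimates of Agrawal and Goyal \cite{AG13}.
Third, these bounds are transferred from fixed numbers of observations to the random numbers produced by the algorithm.
Perrault et al.\ \cite{PBPV20} point out that the transfer in \cite{WC18} overlooks the dependence between the counters and the outcomes.
Their repair, a union bound over the counters, raises the power of $1/\varepsilon$ in the exponential term from $2k^*+2$ to $4k^*+2$.

In this paper, we replace these three steps with two observations.
The first is that $Z$ can simply be the set of arms of $S^*$ whose samples are inaccurate.
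Had these samples been accurate, \emph{at least one} arm of $Z$ would have been played.
The second is that one arm is enough.
The posterior odds of an inaccurate sample are bounded by a quantity that contracts in expectation by a factor $1-3\varepsilon^2/4$ at each observation of the arm.
By independence, the product of these quantities over $Z$ contracts as soon as any arm of $Z$ is observed, and a telescoping sum completes the count.

In summary, our contributions are the following:
(a) we bound the number of pessimistic rounds by two short lemmas, which take the place of Lemmas 2, 3, 8 and 9 of \cite{WC} and of the estimates they import;
(b) we prove the required concentration of the posterior sample in a few lines, so that the whole argument is self-contained; and
(c) we obtain the theorem of \cite{WC} at full strength, with an explicit and smaller exponential term.

\subsection{Related Work}

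The closest works are Wang and Chen \cite{WC18,WC} and Perrault et al.\ \cite{PBPV20}.
The latter prove a bound with the factor $(\log K_{\max})^2$, and their concentration inequality is an ingredient of \cite{WC}.
From \cite{WC} we keep the division of the regret into three terms, the treatment of the first term, and the allocation of the second term to base arms through a two-piece function.
For that allocation we only shorten the verification.
Discarding well-observed arms, as we do there, is the reverse amortization of \cite{WangChen17}, and ellipsoidal confidence regions were used for CMAB in \cite{CTPL15,DP16}.

Comparing the probability of a bad round with the probability of observing an optimal arm, at the price of an odds ratio, is an idea of Agrawal and Goyal \cite{AG13}.
Komiyama et al.\ \cite{KHN15} analyze TS with multiple plays, and Wang and Chen adapt their analysis by means of events that depend only on the samples outside a set $Z\subseteq S^*$.
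Products of odds over such sets appear in \cite{PBPV20}.
Our Lemma~\ref{lem:swap} follows this line, but asks only that the played set meet $Z$.

Liu and Li \cite{LL16} analyze TS over a countable family of models using the fact that the reciprocal of the posterior mass of the true model is a martingale.
That one-sided likelihood ratios are supermartingales is well known in sequential testing; see \cite{GK25}.
Lemma~\ref{lem:odds} rests on a version of these facts with a strict drift, which to our knowledge has not been used for CTS before.
Lemma~\ref{lem:beta} is an elementary instance of the concentration of information for log-concave densities \cite{BM11,FMW16}.

H\"uy\"uk and Tekin \cite{HT19} and Perrault \cite{P22} extend the analysis of CTS to probabilistically triggered arms, the latter with a single logarithm of the action size.
An exponential term cannot be avoided with uniform priors \cite{WC18,ZC21}.
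The polynomial bounds of \cite{ZC24,HHP26} concern different algorithms, which draw Gaussian samples with inflated variance.

\section{Model and Definitions}

We work in the model of \cite{WC}.
The base arms are $[m]=\{1,\dots,m\}$, and the super arms form a family $\mathcal{I}\subseteq 2^{[m]}$.
In round $t$ the player chooses $S(t)\in\mathcal{I}$.
An outcome vector $\bm{X}(t)\in[0,1]^m$ is then drawn, independently of everything so far, from an unknown distribution $D$ with mean $\bm{\mu}$.
The player sees $X_i(t)$ for $i\in S(t)$.

\begin{assumption}\label{ass:local}
Playing $S$ earns expected reward $r(S,\bm{\mu})$, where $r(S,\cdot)$ is a function on $[0,1]^m$ that depends only on the coordinates in $S$.
\end{assumption}

\begin{assumption}\label{ass:lip}
For some constant $B$, we have $|r(S,\bm{x})-r(S,\bm{y})|\le B\sum_{i\in S}|x_i-y_i|$ for all $S\in\mathcal{I}$ and $\bm{x},\bm{y}\in[0,1]^m$.
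\end{assumption}

Let $S^*$ be a maximizer of $r(\cdot,\bm{\mu})$ of the smallest size $k^*$.
We take $k^*\ge1$, as is implicit in \cite{WC}, whose bound contains $\log k^*$.
Put $\Delta_S=r(S^*,\bm{\mu})-r(S,\bm{\mu})$, $\Delta_{\max}=\max_{S\in\mathcal{I}}\Delta_S$ and $K_{\max}=\max_{S\in\mathcal{I}}|S|$.
The regret is
\[
Reg(T)=\E\left[\sum_{t=1}^T\Delta_{S(t)}\right].
\]
All logarithms are natural.

\section{Combinatorial Thompson Sampling}

Algorithm~\ref{alg:cts} is the CTS policy of \cite{WC}.
It rounds each outcome at random to a bit with the same mean, and uses that bit to update a Beta posterior.
The rule for breaking ties plays no role below.

\begin{algorithm}[t]
\caption{CTS \cite{WC}}\label{alg:cts}
\begin{algorithmic}[1]
\STATE Set $a_i=b_i=1$ for every $i\in[m]$
\FOR{$t=1,2,\dots$}
\STATE Draw $\theta_i(t)\sim\mathrm{Beta}(a_i,b_i)$, independently for $i\in[m]$
\STATE Play a maximizer $S(t)$ of $r(\cdot,\bm{\theta}(t))$ over $\mathcal{I}$
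\STATE Draw $Y_i(t)\sim\mathrm{Bernoulli}(X_i(t))$, independently for $i\in S(t)$
\STATE For $i\in S(t)$, add $Y_i(t)$ to $a_i$ and $1-Y_i(t)$ to $b_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:ind}
$D$ is a product distribution.
\end{assumption}

Under this assumption, given the past and $S(t)$, the bits $Y_i(t)$, $i\in S(t)$, are independent Bernoulli variables with means $\mu_i$.

\subsection{Regret Upper Bound of CTS}

Fix any $\varepsilon>0$ such that
\begin{equation}\label{eq:eps}
\Delta_S>2({k^*}^2+2)B\varepsilon\qquad\text{whenever }\Delta_S>0,
\end{equation}
and define
\[
\delta_i=\min_{S:\,i\in S,\ \Delta_S>0}\left(\Delta_S-({k^*}^2+2)B\varepsilon\right).
\]
If arm $i$ belongs to no sub-optimal super arm, then $\delta_i=\infty$ and $1/\delta_i=0$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:local}--\ref{ass:ind} and condition \eqref{eq:eps} hold. For every $T\ge1$, Algorithm~\ref{alg:cts} satisfies
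\[
Reg(T)\le\sum_{i=1}^m\frac{(2\log K_{\max}+6)B^2\log(2^mT)}{\delta_i}
+\left(m+1+\frac{mK_{\max}^2}{\varepsilon^2}+\Gamma\right)\Delta_{\max},
\]
where $\Gamma=\frac{4}{3\varepsilon^2}\big((\frac2\varepsilon-1)^{k^*}-1\big)$ if $\varepsilon<1$, and $\Gamma=0$ otherwise.
\end{theorem}

A comparison of constants, given in Section~\ref{sec:const}, turns this into the original statement.

\begin{corollary}[Theorem 1 of \cite{WC}]\label{cor:wc}
Under the same hypotheses, with $\alpha_1=1/24$,
\begin{align*}
Reg(T)\le{}&\sum_{i=1}^m\frac{(2\log K_{\max}+6)B^2\log(2^m|\mathcal{I}|T)}{\delta_i}\\
&+\alpha_1\frac{8\Delta_{\max}}{\varepsilon^2}\left(\frac4{\varepsilon^2}+1\right)^{k^*}\log\frac{k^*}{\varepsilon^2}
+\left(3m+\frac{mK_{\max}^2}{\varepsilon^2}\right)\Delta_{\max}.
\end{align*}
\end{corollary}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We quote two textbook inequalities.

\begin{fact}[Hoeffding's inequality \cite{H63}]\label{fact:hoeffding}
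If $\bar Y$ is the average of $n$ independent Bernoulli variables with mean $\mu$, then $\Prob[|\bar Y-\mu|>s]\le2e^{-2ns^2}$ for every $s>0$.
\end{fact}

\begin{fact}[Pinsker's inequality \cite{CT06}]\label{fact:pinsker}
For $p,x\in[0,1]$,
\[
\kl(p,x):=p\log\frac px+(1-p)\log\frac{1-p}{1-x}\ge2(x-p)^2.
\]
\end{fact}

From now on we write $k=k^*$, $K=K_{\max}$ and $\rho=r(S^*,\bm{\mu})-kB\varepsilon$.
Let $N_i(t)$ be the number of bits that arm $i$ has received before round $t$, and let $\hat\mu_i(t)$ be their average (zero if there are none).
We use $\Prob_t$ and $\E_t$ for conditioning on everything before round $t$, including the bits.
Under $\Prob_t$, the samples $\theta_i(t)$ are independent.
Consider four events:
\begin{itemize}
\item $\mathcal{A}(t)=\{\Delta_{S(t)}>0\}$;
\item $\mathcal{B}(t)=\{\exists i\in S(t):\ N_i(t)=0\text{ or }|\hat\mu_i(t)-\mu_i|>\varepsilon/K\}$;
\item $\mathcal{G}(t)=\{\sum_{i=1}^mN_i(t)(\theta_i(t)-\hat\mu_i(t))^2>\log(2^mT)\}$;
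\item $\mathcal{P}(t)=\{r(S,\bm{\theta}(t))<\rho\text{ for all }S\in\mathcal{I}\}$, the event that round $t$ is pessimistic.
\end{itemize}
They split the regret into three terms:
\begin{align*}
Reg(T)\le{}&\Delta_{\max}\sum_{t=1}^T\Prob[\mathcal{B}(t)]\\
&+\sum_{t=1}^T\E\left[\Delta_{S(t)}\,\I[\mathcal{A}(t)\land\neg\mathcal{B}(t)\land\neg\mathcal{P}(t)]\right]
+\Delta_{\max}\sum_{t=1}^T\Prob[\mathcal{P}(t)].
\end{align*}

\noindent\textbf{The first term:}

The successive bits of arm $i$ are an initial segment of an i.i.d.\ Bernoulli sequence with mean $\mu_i$.
For each $n\ge0$, at most one round has both $i\in S(t)$ and $N_i(t)=n$.
Hence Fact~\ref{fact:hoeffding} gives
\begin{equation}\label{eq:first}
\sum_{t=1}^T\Prob[\mathcal{B}(t)]\le m\left(1+\sum_{n\ge1}2e^{-2n\varepsilon^2/K^2}\right)\le m+\frac{mK^2}{\varepsilon^2}.
\end{equation}

\noindent\textbf{The second term:}

By the next lemma, the rounds in which $\mathcal{G}(t)$ occurs cost at most $\Delta_{\max}$ in total expectation.

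\begin{lemma}\label{lem:beta}
$\Prob[\mathcal{G}(t)]\le1/T$ for every $t$.
\end{lemma}

\begin{proof}
Fix an arm $i$ and put $n=N_i(t)$ and $p=\hat\mu_i(t)$.
Under $\Prob_t$, the density of $\theta_i(t)$ is proportional to $x^{np}(1-x)^{n(1-p)}$, and thus to $e^{-f(x)}$ with $f(x)=n\,\kl(p,x)$.
Fact~\ref{fact:pinsker} gives $n(x-p)^2\le f(x)/2$.
Since $f$ is convex and $f(p)=0$, we also have $f(\frac{x+p}2)\le f(x)/2$. Therefore
\[
\int_0^1e^{n(x-p)^2-f(x)}\,dx\le\int_0^1e^{-f(\frac{x+p}2)}\,dx\le2\int_0^1e^{-f(y)}\,dy,
\]
that is, $\E_t[e^{n(\theta_i(t)-p)^2}]\le2$.
Multiply over the $m$ independent samples and apply Markov's inequality.
\end{proof}

Now take a round in which $\mathcal{A}(t)$ occurs and none of $\mathcal{B}(t)$, $\mathcal{G}(t)$, $\mathcal{P}(t)$ does.
Drop $t$ from the notation, and put
\[
\Delta=\Delta_S,\qquad\Delta'=\Delta-(k^2+2)B\varepsilon,\qquad C=B^2\log(2^mT).
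\]
Then $\Delta'\ge\Delta/2$ by \eqref{eq:eps}, and $\Delta'\ge\delta_i$ for $i\in S$.
The played set has $r(S,\bm{\theta})\ge\rho$, so $\Delta-kB\varepsilon\le r(S,\bm{\theta})-r(S,\bm{\mu})$.
Using Assumption~\ref{ass:lip} with $\neg\mathcal{B}$, and then the Cauchy--Schwarz inequality with $\neg\mathcal{G}$, we get
\[
\Delta-(k+1)B\varepsilon\le B\sum_{i\in S}|\theta_i-\hat\mu_i|\le\sqrt{\sum_{i\in S}\frac C{N_i}}.
\]
As $k+1\le\frac23(k^2+2)$, the left side is at least $(\Delta+2\Delta')/3\ge\sqrt{8\Delta\Delta'/9}$.
So the numbers $u_i=C/(N_i\Delta')$, $i\in S$, add up to at least $8\Delta/9$.

Discard the arms with $N_i>eKC/\delta_i^2$.
Each of them has $u_i\le\Delta/(eK)$, so the remaining $u_i$ add up to at least $(8/9-1/e)\Delta\ge\Delta/2$.
The sum is still at least $\Delta/2$ if each $u_i$ is replaced by $\min\{u_i,\Delta'\}$, because $\Delta'\ge\Delta/2$.
This minimum is at most $\sqrt{u_i\Delta'}=\sqrt{C/N_i}$, and also at most $C/(N_i\delta_i)$. Thus
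\[
\Delta\le2\sum_{i\in S}g_i(N_i),\qquad\text{where }
g_i(x)=\min\left\{\sqrt{\frac Cx},\frac C{x\delta_i}\right\}\I\left[x\le\frac{eKC}{\delta_i^2}\right].
\]
When we sum over such rounds, each value $g_i(n)$ with $n\ge1$ is charged at most once.
The function $g_i$ is non-increasing and its two pieces meet at $x=C/\delta_i^2$, so
\[
\sum_{n\ge1}g_i(n)\le\int_0^\infty g_i(x)\,dx=\frac{2C}{\delta_i}+\frac C{\delta_i}\log(eK).
\]
The second term is therefore at most
\begin{equation}\label{eq:second}
\Delta_{\max}+\sum_{i=1}^m\frac{(2\log K+6)C}{\delta_i}.
\end{equation}

\noindent\textbf{The third term:}

Call arm $i$ \emph{near} in round $t$ if $|\theta_i(t)-\mu_i|\le\varepsilon$, and \emph{far} otherwise. By Assumption~\ref{ass:lip},
\begin{equation}\label{eq:near}
\text{all arms of $S^*$ are near}\quad\Longrightarrow\quad r(S^*,\bm{\theta}(t))\ge\rho.
\end{equation}
If $\varepsilon\ge1$, every arm is near and no round is pessimistic, so assume $\varepsilon<1$.
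For $Z\subseteq S^*$, define the product of odds
\[
W_Z(t)=\prod_{i\in Z}\frac{\Prob_t[i\text{ is far}]}{\Prob_t[i\text{ is near}]}.
\]

\begin{lemma}\label{lem:swap}
In every round,
\[
\Prob_t[\mathcal{P}(t)]\le\sum_{\emptyset\ne Z\subseteq S^*}W_Z(t)\,\Prob_t[S(t)\cap Z\ne\emptyset].
\]
\end{lemma}

\begin{proof}
Let $\mathcal{E}_Z$ be the event that all arms of $S^*\setminus Z$ are near and that $r(S,\bm{\theta}(t))<\rho$ for every super arm $S$ disjoint from $Z$.
In a pessimistic round, the set $Z$ of far arms of $S^*$ is nonempty by \eqref{eq:near}, and $\mathcal{E}_Z$ occurs. Hence
\begin{align*}
\Prob_t[\mathcal{P}(t)]&\le\sum_{\emptyset\ne Z\subseteq S^*}\Prob_t[\mathcal{E}_Z,\text{ all arms of $Z$ are far}]\\
&=\sum_{\emptyset\ne Z\subseteq S^*}W_Z(t)\,\Prob_t[\mathcal{E}_Z,\text{ all arms of $Z$ are near}].
\end{align*}
The equality holds because the samples are independent and, by Assumption~\ref{ass:local}, $\mathcal{E}_Z$ depends only on those outside $Z$.
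If $\mathcal{E}_Z$ occurs and all arms of $Z$ are near, then \eqref{eq:near} gives $r(S(t),\bm{\theta}(t))\ge r(S^*,\bm{\theta}(t))\ge\rho$.
By the definition of $\mathcal{E}_Z$, the set $S(t)$ must then meet $Z$.
\end{proof}

\begin{lemma}\label{lem:odds}
For every nonempty $Z\subseteq S^*$,
\[
\sum_{t=1}^T\E\big[W_Z(t)\,\I[S(t)\cap Z\ne\emptyset]\big]\le\frac4{3\varepsilon^2}\left(\frac2\varepsilon-2\right)^{|Z|}.
\]
\end{lemma}

\begin{proof}
Fix an arm $i$, and let $\pi_t$ be the law of $\theta_i(t)$ under $\Prob_t$.
On each side of $\mu_i$, consider the interval of far values and a window of near values:
\[
U^\pm=\{z\in[0,1]:\pm(z-\mu_i)>\varepsilon\},\qquad
V^\pm=\left\{z:\tfrac\varepsilon4\le\pm(z-\mu_i)\le\tfrac{3\varepsilon}4\right\}.
\]
Define
\[
M_i(t)=\frac{\pi_t(U^+)}{\pi_t(V^+)}+\frac{\pi_t(U^-)}{\pi_t(V^-)},
\]
omitting a ratio if its interval $U^\pm$ is empty.
In a ratio that is kept, the window lies in $(0,1)$ and so has positive mass.
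Since the windows consist of near values, $M_Z(t):=\prod_{i\in Z}M_i(t)$ is at least $W_Z(t)$.
Since $\pi_1$ is uniform and the far values have total length at most $1-\varepsilon$, we have $M_i(1)\le2/\varepsilon-2$.

Suppose that arm $i$ is played in round $t$, and take either ratio $\pi_t(U)/\pi_t(V)$.
Let $x\in U$ and $y\in V$ be the means of $\pi_t$ conditioned on $U$ and on $V$.
Up to normalization, the update multiplies the density at $z$ by $z$ if $Y_i(t)=1$, and by $1-z$ otherwise.
It therefore multiplies the ratio by $x/y$ or by $(1-x)/(1-y)$, and the expected factor is
\begin{equation}\label{eq:drift}
\mu_i\frac xy+(1-\mu_i)\frac{1-x}{1-y}=1-\frac{(x-y)(y-\mu_i)}{y(1-y)}\le1-\frac{3\varepsilon^2}4.
\end{equation}
For the inequality, note that $y$ lies between $\mu_i$ and $x$, at a distance $d\in[\varepsilon/4,3\varepsilon/4]$ from $\mu_i$.
So the numerator is at least $(\varepsilon-d)d\ge3\varepsilon^2/16$, while $y(1-y)\le1/4$.

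Given the past and $S(t)$, the arms that are played receive independent bits, and the other arms keep their values $M_i(t)$.
Thus \eqref{eq:drift} yields
\[
\E[M_Z(t+1)]\le\E[M_Z(t)]-\frac{3\varepsilon^2}4\,\E\big[M_Z(t)\,\I[S(t)\cap Z\ne\emptyset]\big].
\]
These expectations are finite, since $M_Z(t)$ takes finitely many values.
Sum over $t$, and use $M_Z(t)\ge W_Z(t)\ge0$ and $M_Z(1)\le(2/\varepsilon-2)^{|Z|}$.
\end{proof}

The two lemmas and the binomial theorem give
\begin{equation}\label{eq:third}
\sum_{t=1}^T\Prob[\mathcal{P}(t)]\le\frac4{3\varepsilon^2}\sum_{\emptyset\ne Z\subseteq S^*}\left(\frac2\varepsilon-2\right)^{|Z|}=\Gamma.
\end{equation}

\noindent\textbf{Sum of all the terms:}

Multiplying \eqref{eq:first} and \eqref{eq:third} by $\Delta_{\max}$ and adding \eqref{eq:second} proves Theorem~\ref{thm:main}.\qed

\begin{remark}
If the window were shrunk to the point $\mu_i\in(0,1)$, the factor in \eqref{eq:drift} would equal $1$, as for the martingale of \cite{LL16}.
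The contraction comes from placing the window strictly between $\mu_i$ and the far values.
Because Lemma~\ref{lem:odds} proceeds one round at a time and never fixes the counters in advance, the dependence problem raised in \cite{PBPV20} does not arise.
\end{remark}

\subsection{The Exponential Constant Term}\label{sec:const}

It remains to compare $\Gamma$ with the corresponding term of \cite{WC}.
We include large values of $\varepsilon$, for which that term is negative, so that no case of the original statement is left out.

\begin{proof}[Proof of Corollary~\ref{cor:wc}]
Put $s=\varepsilon^{-2}$ and $A=\frac s3(4s+1)^k\log(ks)$.
Since $|\mathcal{I}|\ge1$, it suffices to show that $\Gamma\le A+2m-1$.

If $\varepsilon<1$, we use $2/\varepsilon-1\le s$, then $s^k-1\le ks^k\log s$, and finally $4k\le4^k$:
\[
\Gamma\le\frac{4s}3(s^k-1)\le\frac s3\cdot4k\,s^k\log s\le A.
\]
If $1\le\varepsilon\le\sqrt k$, then $\Gamma=0\le A$.
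If $\varepsilon>\sqrt k$, then $\Gamma=0$, $s<1/k$ and $0<-ks\log(ks)\le1/e$, so
\[
-A\le\frac{(1+4/k)^k}{3ek}\le k\le2m-1.
\]
The middle inequality is immediate for $k=1,2$, and for $k\ge3$ it follows from $(1+4/k)^k\le e^4<27e$.
\end{proof}

\begin{remark}
The power $k+2$ of $1/\varepsilon$ in \eqref{eq:third} cannot be lowered below $k$, as the example of \cite[Theorem 3]{WC} and \cite{ZC21} shows.
Let $m=k+1$ and let all means be $1$.
Take two super arms: $S^*=[k]$, with reward $\prod_{i\le k}X_i$, and $\{k+1\}$, with constant reward $1-\Delta$.
Here $B=1$, and we set $\Delta=3(k^2+2)\varepsilon<1$.
Every round before the first play of $S^*$ is pessimistic.
That play requires $k$ uniform samples all to be at least $1-\Delta$, so $\sum_{t\ge1}\Prob[\mathcal{P}(t)]\ge\Delta^{-k}-1$.
\end{remark}

\section{Conclusion and Future Work}

We have proved the regret bound of Wang and Chen for CTS, with a smaller exponential term, from three short lemmas.
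The main simplification is that a product of contracting posterior ratios makes progress whenever any one of its arms is observed.

We leave open the exact power of $1/\varepsilon$ in the worst-case number of pessimistic rounds, which lies between $k^*$ and $k^*+2$.
It would also be useful to know whether the same potential shortens the analysis of CTS with probabilistically triggered arms \cite{HT19,P22}.

\end{document}
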